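# A Short Approach to the Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Karger and Stein that all minimum cuts of a connected undirected graph with positive edge weights can be found, with high probability, in $O(n^2\log^3 n)$ time or in $\mathcal{RNC}$ with $n^2$ processors. The principle is to draw edges at random and put each into the first of $O(\log n)$ forests where it closes no cycle. A single potential function shows that, with high probability, every minimum cut has at most two edges in one of the resulting trees. The trees come from $O(\log n)$ minimum spanning tree computations, and the cuts are then read off from prefix sums.

The proof solves no recurrence and uses no sparsification or tree packing theorem. The algorithm is Monte Carlo and strongly polynomial. It lists the cuts in compact form, possibly with repetitions, in $O(n^2\log n)$ time and $O(m)$ working space, or in $O(\log^3 n)$ time with $n^2$ processors.

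## 1 Introduction

### 1.1 The Problem

Let $G$ be a connected undirected graph with $n$ vertices, $m$ edges, and a weight $w_e>0$ on each edge $e$. We assume that parallel edges have been merged. A *cut* divides the vertices into two nonempty sides, and we identify it with the set of edges running between them. Its *value* is the total weight of those edges. We write $c$ for the smallest value of a cut, and we want all cuts of value $c$.

There can be $\binom n2$ such cuts, so each must be reported compactly. We output $O(\log n)$ orderings of the vertices, and specify a side of each cut as the symmetric difference of at most two intervals in one ordering.

An arithmetic operation or comparison on weights or on $O(\log n)$-bit numbers takes unit time, as does flipping a fair coin. Space is the number of values held in working memory. *With high probability* means with probability $1-O(n^{-d})$, where $d\ge1$ is any constant fixed in advance.

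### 1.2 History

Karger and Stein [KS96, Theorems 4.4 and 6.3] gave a strongly polynomial algorithm that finds all minimum cuts with high probability in $O(n^2\log^3 n)$ time and $O(m\log(n^2/m))$ space. They also ran it in $\mathcal{RNC}$ with $n^2$ processors. Two main routes lead to results of this kind. Figure 1 compares them with ours.

| approach | time | main steps of the proof |
|---|---|---|
| recursive contraction [KS96] | $n^2\log^3 n$ | contraction routine; survival probability; recurrences for success and time; repetition |
| branching contraction [FPZ19, KW21] | $n^2\log^3 n$ expected | contraction routine; recurrences for success and time; repetition |
| tree packing [Kar00] | $n^2\log n$ | packing theorem; sampling theorem; estimate of $c$; packing algorithm; table of cut values |
| this paper | $n^2\log n$ | one potential function; Kruskal's algorithm; table of cut values |

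Figure 1: Proofs That All Minimum Cuts Can Be Found Quickly

#### 1.2.1 Contraction based approaches

The original proof contracts random edges and branches just often enough to keep a given cut alive. Fox, Panigrahi and Zhang [FPZ19] made the branching random. Karger and Williamson [KW21] gave a particularly clean analysis of that variant, which is the simplest earlier proof we know. They solve one recurrence to get a success probability of $\Omega(1/\log n)$ and another to get an expected time of $O(n^2\log n)$. The algorithm is then repeated $O(\log^2 n)$ times. Their note takes the contraction routine from [KS96], and does not treat space, finite precision or parallelism.

#### 1.2.2 Cuts without contractions

A cut *2-respects* a spanning tree if it contains at most two of the tree's edges. Karger [Kar00] reduced the problem to examining the cuts that 2-respect $O(\log n)$ trees. If $O(n^2)$ time per tree is allowed, the examination is easy and the difficulty lies in obtaining the trees. A theorem of Nash-Williams guarantees a large tree packing. The graph is sampled, at a rate depending on an estimate of $c$, and an approximate packing is computed in the sample. Bhardwaj, Molina Lovett and Sandlund [BMS20], who simplified Karger's near-linear time algorithm, identify this construction as its more complicated remaining part.

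### 1.3 Our Contribution

We show that suitable trees can be drawn directly, by the following rule. Give each edge an exponentially distributed key. Then repeatedly take a minimum spanning tree and add fresh exponential variables to the keys of its edges. This proves the theorem of Karger and Stein with better sequential bounds.

**Theorem 1.1** *In a connected undirected graph with positive edge weights, all minimum cuts can be listed in compact form, with high probability, by a strongly polynomial algorithm using $O(n^2\log n)$ worst-case time and $O(m)$ working space. Each cut is listed $O(\log n)$ times. The algorithm can also be run in $O(\log^3 n)$ time on a CREW PRAM with $n^2$ processors.*

The sequential time bound is already in [Kar00]; our contribution is the proof. Its core, Theorem 2.1, computes the expected effect of one random edge. The only graph theory in it is that each part of a nontrivial vertex partition has boundary weight at least $c$.

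This calculation replaces all four steps by which the tree packing proof obtains its trees. Compared with the contraction proofs, there is no branching process, no recurrence, no amplification of a small success probability, and no contracted graph to maintain. The price is a table of prefix sums (Lemma 4.1). Since the algorithm is one short loop of standard operations, the parallel bound is immediate, whereas [KS96] needs a second implementation of contraction to obtain it.

### 1.4 Related Work

The random process we use is not new. Janson and Sorkin [JS19] study it on the complete graph, in order to estimate the costs of successive minimum spanning trees. The equivalence of its two descriptions (our Lemma 3.1) appears there. Their bound on how fast the forests fill, proved by a coupling, is the closest precedent for Theorem 2.1. What we believe to be new is the analysis against a minimum cut of an arbitrary weighted graph, and the resulting algorithm.

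Successive spanning forests also underlie the sparse certificates of Nagamochi and Ibaraki [NI92], and Karger [Kar98] combines random sampling with greedy packing of matroid bases. If each exponential variable is replaced by its mean, our rule becomes a form of greedy tree packing [PST95, TK00], where exponential potentials are a standard tool. The bound on boundary weights, the use of exponential keys, and the idea of counting cuts through the algorithm that finds them all appear in [KS96]. Lemma 4.1 is a matrix version of a computation in [Kar00].

Recent preprints give deterministic linear-time minimum cut algorithms, with far longer proofs [GH26, Sun26]. For directed graphs, Fleischmann, Li, Saranurak and Wang [FLSW26] also avoid computing a packing by using $O(\log n)$ rounds of sampling. Their rounds rely on maximum flows and on Edmonds' packing theorem.

### 1.5 Presentation Overview

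Section 2 describes the First-Fit Algorithm abstractly and analyzes it. Section 3 implements it with minimum spanning trees, and Section 4 extracts the cuts. Sections 5 and 6 deal with random bits and parallelism, completing the proof of Theorem 1.1. Section 7, which is not needed for that proof, treats approximately minimum and multiway cuts.

## 2 The First-Fit Algorithm

The abstract algorithm, shown in Figure 2, grows $k$ forests on the vertex set of $G$. The draws are independent, so an edge that is drawn several times may end up in several forests. Since $G$ is connected, the algorithm stops with probability 1.

```
Procedure First-Fit(G, k)

let F_1, ..., F_k be forests with no edges
repeat until every F_j is a spanning tree
    draw an edge e with probability proportional to w_e
    add e to the first F_j in which it joins two components, if any
return F_1, ..., F_k
```

Figure 2: The First-Fit Algorithm

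We expect the first forest to be complete after $O(\log n)$ draws from a given minimum cut. The edges it rejects are meanwhile building the later forests, so each further forest should cost only about two more draws from the cut. If the total stays below $3k$, some tree has at most two cut edges.

To prove this we use the maximal inequality: a nonnegative supermartingale that starts at $M_0$ reaches $a$ or more with probability at most $M_0/a$. This is Markov's inequality, applied to the process stopped when it first gets there.

**Theorem 2.1** *Fix a minimum cut $C$. The probability that $C$ 2-respects none of the trees returned by* `First-Fit` *is at most $5n\exp(-k/16)$.*

**Proof:** Scale the weights to sum to 1, so that each draw lies in $C$ with probability $c$. At any moment, let $X$ be the number of draws so far that lay in $C$, and let $n_j$ be the number of components of $F_j$. Define
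$$\Phi=\sum_{j=1}^k 0.8^{\,j}(n_j-1),\qquad M=1.1^{X}\,\Phi .$$
Condition on the past, and let primes denote values after the next draw $e$.

Let $J$ be the set of $j$ for which $e$ joins two components of $F_j$. If $n_j\ge2$, each component of $F_j$ has boundary weight at least $c$, so the edges between components weigh at least $cn_j/2$. Thus in all cases $\Pr[j\in J]\ge c(n_j-1)/2$. If $J$ is nonempty, $e$ enters the forest with index $i=\min J$, and $\Phi$ falls by
$$0.8^{\,i}=\frac15\sum_{j=i}^{\infty}0.8^{\,j}\ \ge\ \frac15\sum_{j\in J}0.8^{\,j}.$$
Taking expectations gives $E[\Phi']\le\Phi-c\Phi/10$. Since $\Phi'\le\Phi$ always, and $X$ increases with probability $c$,
$$E[M']\ \le\ 1.1^X\bigl(E[\Phi']+0.1\,c\,\Phi\bigr)\ \le\ M .$$
So $M$ is a nonnegative supermartingale, and it starts below $4n$.

Suppose every tree ends with at least three edges of $C$. Then just before the final draw we have $X\ge 3k-1$ and $\Phi\ge0.8^k$. Since $0.8\cdot1.1^3=1.0648>\exp(1/16)$, at that moment $M\ge\exp(k/16)/1.1$. By the maximal inequality, this has probability at most $4.4\,n\exp(-k/16)$. □

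From here through Section 6, we take $k=\lceil16(d+4)\ln n\rceil$.

**Corollary 2.2** *With high probability, every minimum cut 2-respects one of the $k$ trees.*

**Proof:** A cut is determined by the edges it shares with a spanning tree, since a walk in the tree changes sides exactly at those edges. Hence at most $k\binom n2$ cuts 2-respect one of our trees. Each minimum cut fails to be among them with probability at most $5n^{-d-3}<1/2$. Taking expectations shows that there are at most $2k\binom n2\le kn^2$ minimum cuts. The chance that any of them fails is therefore at most $5kn^{-d-1}=O(n^{-d})$. □

## 3 Implementing the First-Fit Algorithm

When the weights are very uneven, `First-Fit` discards almost every draw. The procedure in Figure 3 avoids this waste by building the trees one at a time. Each call to `Exp()` returns an independent exponential variable of mean 1.

```
Procedure Trees(G, k)

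for each edge e:  x_e <- Exp() / w_e
for j = 1, ..., k
    T_j <- minimum spanning tree of G under the keys x
    for each edge e of T_j:  x_e <- x_e + Exp() / w_e
```

Figure 3: Drawing the Trees

**Lemma 3.1** *The trees $(T_1,\dots,T_k)$ have the same joint distribution as the output of* `First-Fit`.

**Proof:** Give each edge $e$ an infinite supply $Z_{e,1},Z_{e,2},\dots$ of exponential variables, which `Trees` uses in order. Say that the $i$th *copy* of $e$ arrives at time $(Z_{e,1}+\dots+Z_{e,i})/w_e$. These are independent Poisson processes with rates $w_e$. By memorylessness, each successive arrival is a copy of $e$ with probability proportional to $w_e$, independently of the past. We may therefore use the arrivals as the draws of `First-Fit`. Let $F_1,\dots,F_k$ be its output.

Assume that at the start of round $j$, for every $e$, the copies of $e$ used by $F_1,\dots,F_{j-1}$ are exactly those arriving before time $x_e$. This is true for $j=1$. Forest $F_j$ is offered all remaining copies in order of arrival, and keeps those that close no cycle. Once the copy of $e$ at time $x_e$ has been offered, the endpoints of $e$ are connected in $F_j$, so no later copy is kept. Thus $F_j$ is the result of Kruskal's algorithm on the keys $x$, which is $T_j$. The update then advances $x_e$ to the next copy exactly when $e\in F_j$, so the assumption holds for round $j+1$. □

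## 4 Finding the Cuts

**Lemma 4.1** *Given any tree $T$ on the vertices of $G$, we can list all cuts that 2-respect $T$, with their values in $G$, in $O(n^2)$ time and $O(m)$ space.*

**Proof:** Root $T$ and number the vertices in postorder, so that the root is $n$. The set $D_u$ consisting of $u$ and its descendants is an interval ending at $u$. For $u<n$, the cut whose only tree edge is the one above $u$ has side $D_u$. For $v<u<n$, the cut whose tree edges are those above $u$ and $v$ has side $D_u\setminus D_v$ if $v\in D_u$. Otherwise its side is the disjoint union $D_u\cup D_v$.

Let $L$ be the Laplacian of $G$, the symmetric matrix with $y^{\mathsf T}Ly=\sum_{e=ab}w_e(y_a-y_b)^2$. When $y$ is the indicator vector of a side, this is the value of the cut. Let $Q(u,v)$ be the sum of the entries of $L$ in the block $D_u\times D_v$. The two kinds of cut then have values
$$Q(u,u)\qquad\text{and}\qquad Q(u,u)+Q(v,v)\mp2Q(u,v),\tag{1}$$
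with the minus sign when $v\in D_u$.

For $u=1,\dots,n-1$, compute the sum $R_u$ of the rows of $L$ indexed by $D_u$, by adding row $u$ to the vectors of the children of $u$. The prefix sums of $R_u$ give $Q(u,v)$ for every $v\le u$ in $O(n)$ time. Save $Q(u,u)$ and list the values (1). Each vector is added into at most one other, so the total time is $O(n^2)$.

To save space, keep only the nonzero entries of a finished vector, and discard it once its parent has used it. The stored vectors are then sums over disjoint sets of rows. Together they have no more entries than $L$ has nonzeros, namely $n+2m=O(m)$. □

**Theorem 4.2** *If each call to* `Exp()` *takes $O(\log n)$ time, all minimum cuts can be listed with high probability in $O(n^2\log n)$ time and $O(m)$ space.*

**Proof:** Run `Trees`, apply Lemma 4.1 to each tree as it appears, and record the smallest value seen. Then run it again and output every cut of that value. By Corollary 2.2 and Lemma 3.1, with high probability the first run finds $c$ and the second outputs exactly the minimum cuts, each at most $k$ times.

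Prim's algorithm, implemented with an array, finds each tree in $O(n^2)$ time and $O(m)$ space. The $O(m+kn)$ calls to `Exp()` take $O(n^2\log n)$ time in all. □

**Remark:** Repetitions can be removed within the bounds of [KS96]. While processing $T_j$, run Lemma 4.1 in lockstep with $G$ replaced by each earlier tree, given unit weights. This counts the edges that each cut has in each earlier tree, and we skip the cut if some count is at most two. The time becomes $O(n^2\log^2 n)$ and the space $O(m+n\log n)$, which is $O(m\log(n^2/m))$. □

## 5 Strongly Polynomial Random Keys

So far we have assumed exact exponential variables. As in [KS96, Section 6.2], short approximations suffice because only the order of the keys matters.

**Lemma 5.1** *Each call to* `Exp()` *can be replaced by an $O(\log n)$-bit approximation, computed from fair coins in $O(\log n)$ time, so that with high probability none of the trees changes.*

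**Proof:** Let $\eta=2^{-b}$. An exponential variable can be written as $-\ln U$ with $U$ uniform in $(0,1]$. Use $2b$ coins to generate $U'$, the result of rounding $U$ up to a multiple of $\eta^2$. Unless $U<\eta$, we have $|\ln U'-\ln U|\le\eta$. Write $U'=2^{-s}y$ with $0\le s\le 2b$ and $1/2\le y\le1$. We can compute $-\ln U'=s\ln2-\ln y$ to within $\eta$ in $O(b)$-bit arithmetic, using $O(b)$ terms of the series $-\ln(1-z)=\sum_{i\ge1} z^i/i$ with $z\le 1/2$. Only the first $k$ variables of each edge affect the trees. Except with probability $mk\eta$, all of these have error at most $2\eta$.

Consider possible keys $S/w_e$ and $S'/w_f$ of distinct edges with $w_e\le w_f$. Here $S$ and $S'$ are initial sums of at most $k$ exact variables. Their order is given by the sign of $S-(w_e/w_f)S'$, and the errors change this quantity by at most $4k\eta$. Condition on every variable except $Z_{e,1}$. Since $Z_{e,1}$ has density at most 1, the quantity lies within $4k\eta$ of zero with probability at most $8k\eta$.

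There are at most $(mk)^2$ such pairs. So except with probability $9m^2k^3\eta$, every pair keeps its order and the trees are unchanged. Some $b=O(\log n)$ makes this probability $O(n^{-d})$. □

We store the sums $S$ and compare keys by comparing $Sw_f$ with $S'w_e$. Every number in the algorithm then either has $O(\log n)$ bits or is a linear combination of input weights with $O(\log n)$-bit coefficients. The algorithm is therefore strongly polynomial.

## 6 A Parallel Implementation

We use two standard CREW PRAM routines. With $n^2$ processors, a minimum spanning tree can be found in $O(\log^2 n)$ time [CLC82]. Within the same bounds, a tree can be rooted and its postorder numbers and subtree sizes computed [TV85].

**Theorem 6.1** *All minimum cuts can be listed with high probability in $O(\log^3 n)$ time using $n^2$ processors.*

**Proof:** Perform the $k$ rounds of `Trees` in sequence, with one processor maintaining each key. In each round, find the tree and arrange the rows and columns of $L$ in postorder. Take prefix sums along the rows and then along the columns, in $O(\log n)$ time. Any rectangular block sum of $L$ is now a signed sum of four table entries, so one processor per pair $(u,v)$ evaluates (1) in constant time. After the last round, compute the smallest value and report the cuts that attain it. Each round takes $O(\log^2 n)$ time. □

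Theorem 4.2, Lemma 5.1 and Theorem 6.1 together prove Theorem 1.1.

## 7 Approximately Minimum and Multiway Cuts

An *$r$-way cut* partitions the vertices into $r$ nonempty parts, and its value is the weight of the edges between parts. Let $c_r$ be the smallest such value. Karger and Stein find the ordinary cuts of value at most $\alpha c$ in $O(n^{2\alpha}\log^2 n)$ time for $\alpha>1$, and the minimum $r$-way cuts in $O(n^{2(r-1)}\log^2 n)$ time for $r>2$. Both results follow by changing the constants in our potential.

**Theorem 7.1** *Fix an integer $r\ge2$ and a rational $\alpha\ge1$, and let $h=\lfloor2\alpha(r-1)\rfloor$. For $n\ge r$, all $r$-way cuts of value at most $\alpha c_r$ can be listed with high probability in $O(n^h\log n)$ time, or in $\mathcal{RNC}$ with $n^h$ processors. Each cut is described by $O(1)$ intervals and may be listed more than once.*

**Proof:** Let a forest stop accepting edges once it has $r-1$ components. Correspondingly, let $T_j$ consist of the $n-r+1$ edges of smallest key in the minimum spanning tree. Lemmas 3.1 and 5.1 still apply, with Kruskal's algorithm stopped early.

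Put $\rho=2\alpha(r-1)$. Since $\rho<h+1$, a small enough constant $\epsilon\in(0,1)$ satisfies
$$\theta=(1-\epsilon)(1+\epsilon/\rho)^{h+1}>1.$$
Scale the weights to sum to 1, and fix an $r$-way cut $C$ of value $p\le\alpha c_r$. With $X$ and $n_j$ as before, define
$$\Phi=\sum_{j=1}^k(1-\epsilon)^j(n_j-r+1),\qquad M=(1+\epsilon/\rho)^X\,\Phi .$$

Suppose $n_j\ge r$, and let $W$ be the weight of the edges between components of $F_j$. The $r-1$ components with the lightest boundaries, together with the rest of the graph, form an $r$-way cut of value at most $2(r-1)W/n_j$. Hence $F_j$ is able to accept the next draw with probability $W\ge pn_j/\rho$. As in Theorem 2.1, it follows that $E[\Phi']\le(1-\epsilon p/\rho)\Phi$ and $E[M']\le M$.

Initially $M<n/\epsilon$. If every forest ends with more than $h$ edges of $C$, then $M\ge\theta^k/2$ just before the final draw. This has probability at most $(2n/\epsilon)\theta^{-k}$.

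A cut with at most $h$ edges in a forest is obtained by deleting those edges and grouping the at most $h+r-1$ pieces into $r$ parts. This gives $O(n^h)$ candidates per forest. By the argument of Corollary 2.2, some $k=O(\log n)$ ensures with high probability that every desired cut is a candidate. In particular, the smallest candidate value is then $c_r$.

Number each forest in postorder, one tree after another. Every part of a candidate is a union of $O(1)$ intervals, so the table of Section 6 gives its boundary weight in constant time. The value of the candidate is half the sum of these weights. As $h\ge2$, evaluating the candidates dominates the work, and they can all be evaluated in parallel. □

The exponent $h$ is known from tree packing arguments [Kar00, CQX20]. Smaller exponents are known for minimum $r$-way cuts with $r\ge3$ [GHLL22].

## 8 Conclusions

The theorem of Karger and Stein follows from one inequality about a random edge, together with minimum spanning trees and prefix sums. We have not revisited their other results, such as the cactus construction. Like theirs, our algorithm is Monte Carlo and gives no certificate that its cuts are minimum. It would be interesting to have an equally short proof for a Las Vegas or deterministic algorithm with the same running time.
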